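# On the necessity of the convergence condition for Laplace importance sampling with randomized quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized quasi-Monte Carlo (RQMC) is known to accelerate Laplace importance sampling (LapIS) under an eigenvalue condition. We determine what happens when the condition fails. Let $\lambda$ be the largest eigenvalue of the quadratic form in the log likelihood ratio. For $\lambda>1/2$, under regularity assumptions, no randomly shifted low-discrepancy point set improves on plain Monte Carlo (MC), not even by a constant factor. For every $1<r<1/\lambda$, the ratio of its $L^r$ error to that of MC has lower limit at least one. When this ratio is bounded, the comparison holds for every convex loss. The same is true of scrambled nets. The constant one is sharp: it is attained by almost all lattice rules, and by scrambled Sobol' points, whose error has exactly the same stable limit law as MC. The assumptions hold for the Poisson generalized linear mixed model and the Rendleman–Bartter model.

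## 1. Introduction

MC integration with $N$ points has error of order $N^{-1/2}$ for square-integrable integrands. RQMC replaces independent points by a randomized low-discrepancy point set, and it is generally expected to do better once $N$ is large. For scrambled nets this is a theorem of Owen [14], valid for every square-integrable integrand. Without a second moment, scrambled nets remain consistent [16].

LapIS samples from the Gaussian distribution that matches the mode and curvature of the integrand. Kuo et al. [9] combined it with lattice rules to compute likelihoods. The likelihood ratio is usually unbounded, which creates singularities on the boundary of the unit cube, of the kind studied in [15]. He, Zheng and Wang [7] identified this difficulty. Zheng, Wang and Wang [18] then proved a rate better than $N^{-1/2}$ for component-by-component (CBC) lattice rules under an eigenvalue condition, and observed that the condition can fail in their main statistical example. Further upper bounds appear in [4, 6, 13]. They leave open whether a good point set still helps when the condition fails.

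We show that it does not. Beyond the threshold $\lambda=1/2$, independent sampling is asymptotically as good as the best randomly shifted low-discrepancy rule. This concerns one fixed integrand, and the point set may be chosen with full knowledge of it.

The reason is geometric. The largest values of the integrand occupy many thin boxes of very different shapes, and a point set cannot balance its visits to all of them. Near-independence across shapes is familiar for random lattices from the work of Dolgopyat and Fayad [3] and of Björklund and Gorodnik [1]. See also [10] on the error distribution of shifted lattice rules. Here the point set is arbitrary, so neither mixing nor arithmetic is available.

Instead, we invert the Fourier transform of the singularity. This shows that a rule which is competitive for the integrand must also be accurate for every part of it. The decomposition by shapes goes back to Roth [17], and the final comparison uses Lindeberg's replacement method.

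Section 2 reviews MC, RQMC, LapIS and stable laws. Section 3 states and proves the main results. Section 4 treats the two models of [18], and Section 5 concludes. A Fourier estimate is proved in the Appendix.

## 2. Preliminaries

### 2.1. Monte Carlo and quasi-Monte Carlo methods

Identify $[0,1)^d$ with the torus. We estimate $I=\int F(u)\,du$ by
$$\hat I_N=\frac1N\sum_{i=1}^N F(u_i).$$
For independent uniform points we write $\hat I_N^{\rm MC}$.

A *randomly shifted low-discrepancy rule* has $u_i=u_i^0+\Delta \bmod 1$, where $\Delta$ is uniform and the star discrepancy of the $u_i^0$ satisfies
$$D_N^*\le N^{-1+o(1)}.$$
Here $N$ runs through any infinite set of integers. The $u_i^0$ may be random if they are independent of $\Delta$ and satisfy this bound surely. For smooth periodic $g$ and every $\Delta$, the Koksma–Hlawka inequality gives
$$\Big|\sum_i g(u_i)-N\!\int g\Big|\le C\,ND_N^*\sum_{\beta\in\{0,1\}^d}\|\partial^\beta g\|_1. \tag{2.1}$$

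Halton points and $(\tau,m,d)$-nets with fixed $\tau$ qualify. So do the CBC lattices of [11, 18] with fixed positive weights and weight function $e^{-\theta x^2/2}$, $0<\theta<1/2$. Indeed, their squared shift-averaged worst-case error is at most $N^{-2(1-\theta)+o(1)}$. For each nonzero dual vector $h$, it is at least a constant times
$$\prod_{h_j\ne0}h_j^{-2}\int \sin^2(\pi h_j\Phi(x))\,e^{\theta x^2}dx\ \ge\ c_\varepsilon\prod_{h_j\neq0}|h_j|^{-2(1-\theta)-\varepsilon},$$
where $\Phi$ is the standard normal distribution function. Hence $\prod_{h_j\ne0}|h_j|\ge N^{1-o(1)}$, which implies the discrepancy bound [12, §5.1].

For a nested uniform scramble of a $(\tau,m,d)$-net in base $b$, each point is uniform. Owen [14] proved that for $g\in L^2$,
$$\operatorname{Var}\sum_i g(u_i)\le C_{b,\tau,d}\,N\|g\|_2^2. \tag{2.2}$$

### 2.2. Importance sampling

Let $I=\int G(z)\,p(z;0,\Sigma)\,dz$, where $G>0$ and $p$ is the Gaussian density. Let $z_\star$ be the nondegenerate mode of the integrand, and put
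$$H=-\nabla^2\log G(z_\star),\qquad \Sigma_\star=(\Sigma^{-1}+H)^{-1}=LL^T.$$
LapIS substitutes $z=z_\star+Lx$ with $x$ standard normal. Its integrand on the cube is $F=f\circ\Phi^{-1}$, where
$$f(x)=e^{x^TAx/2}\,w(x),\qquad A=L^THL,\qquad w(x)=\text{const}\cdot G(z_\star+Lx)\,e^{-z_\star^T\Sigma^{-1}Lx}. \tag{2.3}$$
The largest eigenvalue of $A$ is $\lambda=\mu/(1+\mu)$, where $\mu$ is the largest eigenvalue of $\Sigma H$. Thus $\lambda<1$ does not depend on $L$, and $\lambda>1/2$ exactly when $\mu>1$.

### 2.3. Stable laws

Suppose that $\mathbb P(F>y)$ is regularly varying with index $-\alpha$. Choose $a_N$ with $N\mathbb P(F>a_N)\to1$, and define the normalized error
$$T[g]=\frac1{a_N}\Big(\sum_i g(u_i)-N\!\int g\Big),\qquad T_N=T[F]=\frac N{a_N}(\hat I_N-I).$$

Let $1<\alpha<2$. For MC, $T_N$ converges in law to the stable variable $S$ with
$$\mathbb Ee^{isS}=\exp\int_0^\infty(e^{isy}-1-isy)\,\alpha y^{-\alpha-1}dy,$$
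and absolute moments of order below $\alpha$ converge as well [8]. The theorems of Karamata and Potter [2] give, for large $y$ and $N$, all $s\ge1$ and $r<\alpha$,
$$\mathbb E\min(F,y)^2+y\,\mathbb E[F;F>y]\le Cy^2\,\mathbb P(F>y),\qquad N\mathbb P(F>sa_N)\le C_rs^{-r}. \tag{2.4}$$

## 3. Main results

### 3.1. Conditions and statements

Let $d\ge2$ and $f=e^{x^TAx/2}w$, with $A$ symmetric and $w$ smooth and positive. This form covers every Gaussian proposal.

**Assumption 1 (Eigenvector).** The largest eigenvalue $\lambda\in(0,1)$ of $A$ is simple, and its unit eigenvector $v$ has no zero coordinate.

**Assumption 2 (Upper bound).** $\partial^\beta w(x)=O(e^{\varepsilon\|x\|^2})$ for all $\beta$ and all $\varepsilon>0$.

**Assumption 3 (Dominant direction).** As $\|x\|\to\infty$ and $x/\|x\|\to v$,
$$\partial^\beta w(x)=o\big(\|x\|^{|\beta|}w(x)\big)\ \ (\beta\ne0),\qquad (\partial^\beta w)(-x)=o\big(\|x\|^{|\beta|}w(x)\big)\ \ (\text{all }\beta).$$

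These assumptions are in force throughout. Lemma 2 shows that Section 2.3 applies with $\alpha=1/\lambda$. Put
$$\mathcal E_r(N)=\frac{\|\hat I_N-I\|_r}{\|\hat I_N^{\rm MC}-I\|_r}.$$
For $r>1/\lambda$ both errors are infinite.

**Theorem 1.** *Let $\lambda>1/2$. Every randomly shifted low-discrepancy rule satisfies*
$$\liminf_{N\to\infty}\mathcal E_r(N)\ge1\qquad(1<r<1/\lambda). \tag{3.1}$$
*If $\mathcal E_r(N)$ is bounded for one such $r$, then for every convex $\varphi:\mathbb R\to\mathbb R$,*
$$\liminf_{N\to\infty}\mathbb E\varphi(T_N)\ge\mathbb E\varphi(S). \tag{3.2}$$

For prime $N$, let $\mathcal Z_N$ be the set of generating vectors in $\{1,\dots,N-1\}^d$ whose lattice has $D_N^*\le(\log N)^{d+1}/N$. The average discrepancy is $O((\log N)^d/N)$ [12, §5.1], so $|\mathcal Z_N|\sim N^d$.

**Theorem 2.** *Let $\lambda>1/2$.*

*(a) Both (3.1) and (3.2) hold for nested uniform scrambles of $(\tau,m,d)$-nets with fixed base and fixed $\tau$.*

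*(b) For scrambled Sobol' nets and scrambled $(0,m,d)$-nets, $T_N$ converges in law to $S$, and $\mathcal E_r(N)\to1$ for $1\le r<1/\lambda$. The same holds for the randomly shifted lattice rule with generating vector uniform in $\mathcal Z_N$.*

*(c) For $1<r<1/\lambda$ and prime $N$, all but a vanishing fraction of the generating vectors individually have $\mathcal E_r(N)=1+o(1)$.*

**Remark.** The threshold is exact. If $\lambda<1/2$, summing (3.5) below with $r=2$ gives root mean square error at most $N^{\lambda-1+o(1)}=o(N^{-1/2})$ for every randomly shifted low-discrepancy rule. Upper bounds of this kind are known [6, 13, 15].

### 3.2. The integrand near its singularity

After reflecting coordinates, we may assume that all $v_j<0$. Represent the torus by $(-\frac12,\frac12]^d$, and write
$$t_j=\log\frac1{|u_j|},\quad |t|=\sum_jt_j,\quad \vartheta_j=u_j\frac\partial{\partial u_j},\quad \omega=(v_1^2,\dots,v_d^2),\quad \ell=\log N.$$
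Let $M(t)=F(e^{-t_1},\dots,e^{-t_d})$, and write $u>0$ for the positive orthant.

**Lemma 1.** *There is a continuous function $\Psi\ge0$, homogeneous of degree one and vanishing only on the ray through $\omega$, such that*
$$|\vartheta^\beta F(u)|\le C_{\beta,\varepsilon}\,e^{(\lambda+\varepsilon)|t|-\Psi(t)}. \tag{3.3}$$
*As $|t|\to\infty$ and $t/|t|\to\omega$,*
$$\log M(t)\sim\lambda|t|,\qquad \partial_{t_j}\log M\to\lambda,\qquad \frac{\vartheta^\beta F(u)}{M(t)}\to(-\lambda)^{|\beta|}\,1_{u>0}. \tag{3.4}$$

*Proof.* Put
$$\Psi(t)=\lambda|t|-\max_{s\in\{\pm1\}^d}\sum_{i,j}A_{ij}s_is_j\sqrt{t_it_j}.$$
Its stated properties follow from Assumption 1. Let $x_j=\Phi^{-1}(u_j\bmod1)$. The expansion of Mills' ratio gives $|x_j|=\sqrt{2t_j}+O(1)$ and shows that every $\vartheta_j^nx_j$ with $n\ge1$ is bounded. With Assumption 2, this proves (3.3).

The same expansion gives $\vartheta_jx_j\sim-1/x_j$ and $\vartheta_j^nx_j=o(1/|x_j|)$ for $n\ge2$. In the positive orthant $x/\|x\|\to v$, so Assumption 3 yields
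$$\partial^\beta f=(1+o(1))\,f\prod_j(\lambda x_j)^{\beta_j}.$$
The chain rule now gives the last two limits there. Integrating $\nabla\log w=o(\|x\|)$ along the ray through $v$, and then across to $x$, gives the first.

In the opposite orthant, use the second part of Assumption 3. In the remaining orthants, $x^TAx/\|x\|^2$ has a limit below $\lambda$, and Assumption 2 applies. ∎

**Lemma 2.** *$\mathbb P(F>y)$ is regularly varying with index $-1/\lambda$, so $a_N=N^{\lambda+o(1)}$. For fixed $\eta,\delta>0$, all of $\{F>\eta a_N\}$ except a set of volume $o(1/N)$ satisfies $u>0$ and $\|t-\ell\omega\|_\infty\le\delta\ell/2$.*

*Proof.* Let $V(s)$ be the volume of $\{u>0:F>e^{\lambda s}\}$. Since $du=e^{-|t|}dt$, (3.4) gives $V(s)\ge e^{-s-o(s)}$.

The closed set $\{\lambda|t|-\Psi(t)\ge\lambda\}$ lies in $\{|t|\ge1\}$ and meets $\{|t|=1\}$ only at $\omega$. By (3.3), the part of $\{F>e^{\lambda s}\}$ with $\|t-s\omega\|_\infty>\delta s$ therefore has volume $O(e^{-(1+c_\delta)s})$, with $c_\delta>0$. So only points with $t/s\to\omega$ matter.

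At such points, a fixed translation $t\mapsto t+\sigma e_1$ multiplies $du$ by $e^{-\sigma}$ and $M$ by $e^{\lambda\sigma+o(1)}$. Hence $V(s+\sigma-\varepsilon)\ge(1-o(1))e^{-\sigma}V(s)$ for all real $\sigma$ and all $\varepsilon>0$. This implies $V(s+\sigma)/V(s)\to e^{-\sigma}$. In the other orthants $F=o(M)$, so they contribute $o(V(s))$. ∎

Take a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{n\in\mathbb Z}\chi(t-n)=1$. For $k\in\{1,2,\dots\}^d$ put $\chi_k(u)=\prod_j\chi(t_j-k_j)$, where a factor with $k_j=1$ is replaced by $\sum_{n\le1}\chi(t_j-n)$. Then $F=\sum_kF_k$ almost everywhere, with smooth periodic pieces $F_k=F\chi_k$.

Fix $1<r<1/\lambda$. Interpolating between (2.1) and the trivial bound $\|T[g]\|_1\le2N\|g\|_1/a_N$, we obtain from (3.3)
$$\|T[F_k]\|_r\le C_\varepsilon\exp\Big(\varepsilon(\ell+|k|)+\lambda(|k|-\ell)-\Psi(k)-\tfrac1r(|k|-\ell)_+\Big). \tag{3.5}$$
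The function $\lambda(|t|-1)-\Psi(t)-(|t|-1)_+/r$ is negative except at $\omega$, and it decreases linearly at infinity. So for fixed $\delta>0$, the window $W=\{k:\|k-\ell\omega\|_\infty\le\delta\ell\}$ satisfies
$$\sum_{k\notin W}\|T[F_k]\|_r\to0. \tag{3.6}$$

From now on let $\delta=\delta_N\to0$ so slowly that (3.6) and the last claim of Lemma 2 remain true, and that
$$\log\ell+\log_+(ND_N^*)+|\log(M(\ell\omega)/a_N)|=o(\delta\ell). \tag{3.7}$$
The limits (3.4) hold uniformly within distance $O(\delta\ell)$ of $\ell\omega$. Put $c_0=\min(\lambda,1-\lambda)/2$.

### 3.3. Error bounds for parts of the integrand

In Sections 3.3–3.5 the rule is a randomly shifted low-discrepancy rule, $\lambda>1/2$, and
$$\sup_N\|T_N\|_r<\infty. \tag{3.8}$$

A *bump family* consists of smooth functions $g_k$, $k\in W$, with $g_k$ supported in $\{\|t-k\|_\infty\le2\}$ and $|\vartheta^\beta g_k|\le C_\beta M(k)$. The $C_\beta$ must not depend on $N$ or $k$, and the constants below may depend on them. By (3.4), the $F_k$ form a bump family. For $E\subset W$ write $g_E=\sum_{k\in E}g_k$.

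The following lemma is the key step. It is proved in the Appendix.

**Lemma 3.** *Every bump family satisfies $\|T[g_W]\|_r\le C$. For disjoint sets $E_1,E_2,\dots\subset W$, it satisfies $\sum_n\|T[g_{E_n}]\|_1^2\le C$.*

Since bumps may be zero, the first bound applies to every $g_E$. It implies that parts of the integrand at different scales in one coordinate decouple.

**Lemma 4.** *Let $g$ be a sum of bumps with $k_j\le s$, and $g'$ a sum of bumps with $k_j\ge s+q$, where $s$ and $q\ge1$ are integers. If $Z$ is a bounded Lipschitz function of $T[g]$, then*
$$|\mathbb E\,Z\,T[g']|\le Ce^{-c_1q},$$
*where $c_1>0$ depends only on $\lambda$ and $r$.*

*Proof.* We may assume that $q\ge8$ and that both sums are nonempty. Let $s'=s+\lfloor q/2\rfloor$. Replace $\Delta$ by $\Delta+e^{-s'}Ue_j$, where $U$ is independent and has a fixed smooth density supported in $[\frac12,1]$. The expectation does not change.

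The function $e^{-s}\partial_jg$ is a sum of bumps. By Lemma 3, the replacement changes $T[g]$ by $O(e^{-q/2})$ in $L^r$. Since $Z$ is bounded and $r<2$, it changes $Z$ by $O(e^{-(r-1)q/2})$ in $L^{r/(r-1)}$. By Hölder's inequality, we may keep the original $Z$ at this cost.

Averaging over $U$ then replaces $g_k'$ by $\mathbb E_Ug'_k(\cdot+e^{-s'}Ue_j)$. Let $k'\in W$ be $k$ with its $j$th entry changed to $s'$. The average is supported in $\{\|t-k'\|_\infty\le2\}$, and its $\vartheta$-derivatives are bounded by
$$C_\beta M(k)e^{-(k_j-s')}\le C_\beta M(k')e^{-c_0(k_j-s')}.$$
Summing over $k_j$ shows that the average of $g'$ is $e^{-c_0q/2}$ times a sum of bumps. Lemma 3 completes the proof. ∎

### 3.4. Large values are not cancelled

Fix a smooth nonzero function $\zeta$, compactly supported in $(0,\infty)$, with $0\le\zeta(y)\le y$. For $k\in W$ split
$$F_k=B_k+g_k,\qquad B_k=a_N\,\zeta(F/a_N)\,\chi_k\,1_{u>0}.$$
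Both parts are nonnegative bump families. Let $\mathcal K=\{k\in W:B_k\ne0\}$ and $m_k=Ne^{-|k|}$. On $\mathcal K$ we have $M(k)\asymp a_N$. Moreover,
$$\sum_{k\in\mathcal K}m_k\asymp1,\qquad \varepsilon_N:=\max_s\sum_{k\in\mathcal K,\ k_1=s}m_k\to0. \tag{3.9}$$

The first claim follows from Lemma 2. For the second, fix $n$ and translate a slice $\{k\in\mathcal K:k_1=s\}$ by $e_1-e_2,\dots,n(e_1-e_2)$. The translates are disjoint and have the same total $m_k$, and $M$ changes by a factor $1+o(1)$. Thus $n\varepsilon_N\le CN\mathbb P(F>ca_N)\le C$ for large $N$, with $C$ independent of $n$. This is where the many shapes enter.

Fix an integer $K$. Constants $C$ below do not depend on $K$, and $o(1)$ refers to $N\to\infty$ with $K$ fixed. Choose integers $q\to\infty$ with $q^2\varepsilon_N\to0$.

Cut the range of $k_1$ into $K$ intervals that carry asymptotically equal shares of $\sum_{\mathcal K}m_k$. Each is eventually longer than $q^2$. Next to each cut, take $q$ consecutive slabs of width $q$. By Lemma 3, one of these slabs $E$ has $\|T[F_E]\|_1\le Cq^{-1/2}$, and we delete it.

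What remains of $W$ consists of blocks $E_1,\dots,E_K$, in increasing order of $k_1$ and separated by gaps of width $q$. They satisfy
$$\Big\|T_N-\sum_nT[F_{E_n}]\Big\|_1\to0,\qquad \sum_{k\in E_n\cap\mathcal K}m_k\le\frac CK. \tag{3.10}$$

For $k\in\mathcal K$, choose $\tilde\chi_k\ge0$ equal to one on the support of $B_k$, so that the $a_N\tilde\chi_k$ form a bump family. Put
$$Q_k=\sum_i\tilde\chi_k(u_i),\qquad Q^{(n)}=\sum_{k\in E_n\cap\mathcal K}Q_k,\qquad Y_n=T[g_{E_n}].$$
Then $\mathbb EQ_k\le Cm_k$. The next lemma says that when a block contains a large value, the rest of the block is unlikely to offset it. Write $Y^-=\max(-Y,0)$.

**Lemma 5.** $\displaystyle\sum_n\mathbb E\big[Q^{(n)}\min(1,Y_n^-)\big]\le CK^{-1/2}+o(1)$.

*Proof.* Fix $k\in E_n\cap\mathcal K$ and let $q_k=\lceil2c_1^{-1}\log(1/m_k)\rceil$. Call $k'\in E_n$ *far* if $k'_j\le k_j-q_k$ for some $j$, and *near* otherwise. Let $Y_{n,j}$ be the sum of $T[g_{k'}]$ over the far indices for which $j$ is the first such coordinate. Then
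$$\min(1,Y_n^-)\le\sum_j\min(1,|Y_{n,j}|)+\sum_{k'\text{ near}}T[g_{k'}]^-.$$

*Far indices.* Let $s_n=\max_{E\subset E_n}\|T[g_E]\|_1$. Lemma 4 with $g'=a_N\tilde\chi_k$ gives
$$\mathbb E[Q_k\min(1,|Y_{n,j}|)]\le Cm_ks_n+Cm_k^2.$$
By Lemma 3, $\sum_ns_n^2\le C$. With (3.9) and (3.10), the far indices contribute at most $CK^{-1/2}+o(1)$ in total.

*One near index.* Since $g_{k'}\ge0$, we have
$$T[g_{k'}]^-\le\gamma_{k'}:=CNM(k')e^{-|k'|}/a_N.$$
Choose probability densities $\kappa_{k'}$ such that the functions $\tilde g_{k'}=M(k')e^{-|k'|}\kappa_{k'}$ form a bump family. Let $X(\Delta)$ be the supremum of $|T[g_{k'}](\Delta+u)|$ over $|u_j|\le e^{2-k_j'}$. Put
$$\sigma_{k'}=\|T[\tilde g_{k'}]\|_1+\sum_{\beta\in\{0,1\}^d}\|T[e^{-\beta\cdot k'}\partial^\beta g_{k'}]\|_1.$$
Lemma 3 gives $\sum_{k'\in W}\sigma_{k'}^2\le C$. The fundamental theorem of calculus in each coordinate gives $\mathbb EX\le C\sigma_{k'}$.

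With convolution in $\Delta$, Young's inequality gives
$$\|Q_k*\kappa_{k'}-\mathbb EQ_k\|_1\le\|\tilde\chi_k\|_1\,a_N\|T[\kappa_{k'}]\|_1\le Cm_k\sigma_{k'}/\gamma_{k'}.$$
For $u$ in the support of $\kappa_{k'}$, we have $T[g_{k'}]^-(\Delta)\le\min(\gamma_{k'},X(\Delta+u))$. Averaging over $u$ yields
$$\mathbb E\big[Q_kT[g_{k'}]^-\big]\le\mathbb E\big[(Q_k*\kappa_{k'})\min(\gamma_{k'},X)\big]\le Cm_k\min(\gamma_{k'},\sigma_{k'}).$$

*Summing the near indices.* By (3.4), a near index satisfies
$$\gamma_{k'}\le Cm_k\exp\Big(dq_k-c_0\sum_j(k_j'-k_j)_+\Big).$$
For a large constant $C_1$, the near indices with $\|k'-k\|_\infty>C_1q_k$ therefore have $\sum\gamma_{k'}\le Cm_k$. They contribute at most $C\sum_km_k^2=o(1)$.

Since $m\sigma\le m^{3/2}+m^{1/2}\sigma^2$, the others contribute at most
$$C\sum_{k\in\mathcal K}m_k^{3/2}q_k^d+C\sum_{k'}\sigma_{k'}^2\sum_{k\in\mathcal K:\ \|k-k'\|_\infty\le C_1q_k}m_k^{1/2}.$$
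The first term tends to zero by (3.9). In the inner sum of the second, the definition of $q_k$ forces $m_k\le\min(\varepsilon_N,e^{-c\|k-k'\|_\infty})$. So that sum tends to zero uniformly in $k'$. ∎

### 3.5. Proof of Theorem 1

It suffices to prove (3.2) under (3.8). Indeed, if (3.1) failed, we could apply (3.2) with $\varphi(x)=|x|^r$ along a subsequence.

Every convex function is an increasing limit of Lipschitz convex functions. After scaling and mollifying, we may therefore assume that $|\varphi'|\le1$ and that all higher derivatives of $\varphi$ are bounded.

Put $j_n=B_{E_n}/a_N$ and $J_n=\sum_ij_n(u_i)$. Then
$$T^{(n)}:=T[F_{E_n}]=J_n-\mathbb EJ_n+Y_n,\qquad \mathbb EJ_n\le C/K.$$
Let $\nu_n$ be the image of $N\,du$ under $j_n$, restricted to $(0,\infty)$. Its mass is at most $C/K$. Let $P_1,\dots,P_K$ be centered compound Poisson variables with jump measures $\nu_n$, independent of each other and of the points.

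By Lemma 2 and (3.9), outside a set of volume $o(1/N)$, one $j_n$ equals $\zeta(F/a_N)$ and the others vanish. So $\sum_nP_n$ is bounded in $L^2$ and converges in law to $S_\zeta$. Here $S_\zeta$ is the centered sum of $\zeta(y)$ over a Poisson process with intensity $\alpha y^{-\alpha-1}dy$.

We replace the $T^{(n)}$ by the $P_n$ one at a time. Let
$$U_n=\sum_{l<n}T^{(l)},\qquad \varphi_n(x)=\mathbb E\varphi\Big(x+\sum_{l>n}P_l\Big),\qquad R_n(x,y)=\varphi_n(x+y)-\varphi_n(x)-\varphi_n'(x)y.$$
As a function of $y$, $R_n$ is nonnegative, convex and $2$-Lipschitz, and it is at most $Cy^2$.

Lemma 4 gives $\mathbb E[\varphi_n'(U_n)T^{(n)}]=o(1)$. Conditioning on the number of jumps gives $\mathbb ER_n(x,P_n)=\int R_n(x,y)\,\nu_n(dy)+O(K^{-2})$. Telescoping, we obtain
$$\mathbb E\varphi\Big(\sum_nT^{(n)}\Big)-\mathbb E\varphi\Big(\sum_nP_n\Big)=\sum_n\mathbb E\Big[R_n(U_n,T^{(n)})-\int R_n(U_n,y)\,\nu_n(dy)\Big]+O(K^{-1})+o(1). \tag{3.11}$$

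Next we claim that
$$\mathbb E\sum_iR_n(U_n,j_n(u_i))=\mathbb E\int R_n(U_n,y)\,\nu_n(dy)+o(1). \tag{3.12}$$
Bernstein polynomials approximate $R_n(x,\cdot)$ on $[0,\max\zeta]$, uniformly in $x$ and $N$. They vanish at zero, and their coefficients are bounded Lipschitz functions of $x$. The expected number of nonzero $j_n(u_i)$ is bounded, so it suffices to treat a term $c(x)y^l$ with $l\ge1$. For this term, the difference of the two expectations is $\mathbb E[c(U_n)T[a_Nj_n^l]]$. The function $a_Nj_n^l=\sum_{k\in E_n}B_kj_n^{l-1}$ is a sum of bumps, so Lemma 4 proves the claim.

The function $R_n(x,\cdot)$ is nonnegative everywhere, and it is nondecreasing and superadditive on $[0,\infty)$. Hence
$$R_n(U_n,T^{(n)})\ge\sum_iR_n(U_n,j_n(u_i))-2\min(J_n,\ Y_n^-+\mathbb EJ_n). \tag{3.13}$$
We have $J_n\le CQ^{(n)}$, and $Q^{(n)}\ge1$ whenever $J_n>0$. So the minimum is at most $CQ^{(n)}(\min(1,Y_n^-)+K^{-1})$.

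Combining (3.10)–(3.13) with Lemma 5 gives
$$\liminf_N\mathbb E\varphi(T_N)\ge\mathbb E\varphi(S_\zeta)-CK^{-1/2}.$$
Let $K\to\infty$, and then let $\zeta(y)$ increase to $y$. Since $1<\alpha<2$, we have $S_\zeta\to S$ in $L^1$ when both are built from the same Poisson process. This proves (3.2). ∎

### 3.6. Proof of Theorem 2

Consider scrambled nets, or the shifted lattice with generating vector $z$ uniform in $\mathcal Z_N$. Let $F'=F$ for nets and $F'=F_W$ for lattices. By (3.6), it suffices to study $T[F']$.

*Step 1: a variance bound.* Let $g=\min(F',y)$ or $g=\min(F'-B_W,y)$. Then, uniformly in $y>0$,
$$\|T[g]\|_2^2\le CN\|g\|_2^2/a_N^2+o(1). \tag{3.14}$$
For nets this is (2.2).

For lattices, divide the torus into cells of side $1/N$. If $z$ is uniform modulo the prime $N$, the cell labels $iz+\lfloor N\Delta\rfloor$ are uniform and pairwise independent. Conditioning on $z\in\mathcal Z_N$ at most doubles nonnegative expectations. So (3.14) holds for the cellwise average $\bar g$.

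The function $g$ has Lipschitz constant at most $a_NN^{\max_j\omega_j+o(1)}$, and $\max_j\omega_j<1$. Both $g$ and $\bar g$ are supported in a box of volume $N^{-1+o(1)}$, which contains at most $N^{o(1)}$ points. Hence $\|T[g-\bar g]\|_\infty\to0$, and (3.14) follows.

*Step 2: reduction to large values.* Split $F'$ at height $sa_N$, with $s\ge1$. Use (3.14) for the lower part and the trivial $L^1$ bound for the excess. By (2.4), $\mathbb P(|T[F']|>s)\le C_{r'}s^{-r'}$ for every $r'<\alpha$. Thus $T_N$ is bounded in $L^r$ for every $r<\alpha$.

Now take $\zeta(y)=y$ on $[\eta,1/\eta]$, and split $F'-B_W$ at height $\eta a_N$. The same bounds and Lemma 2 give
$$\limsup_N\|T_N-T[B_W]\|_1\le C(\eta^{1-\alpha/2}+\eta^{\alpha-1}), \tag{3.15}$$
with $C$ independent of $\zeta$.

*Step 3: proof of (a).* Repeat Section 3.5 with $B_k$ in place of $F_k$, so that $Y_n=0$. By (3.9), any of the candidate slabs may now be deleted. Lemma 4 is needed only for $j=1$ and bumps indexed by $\mathcal K$. For lattices it is available by Step 2.

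For nets we prove this case directly. Such sums are bounded by $Ca_N$ and are supported on volume $O(1/N)$, so $\|T[g']\|_2\le C$. Choose $l$ with $b^{-l}\asymp e^{-s-q/2}$. Apply a common uniform digital shift to the digits beyond the $l$th in the first coordinate. This preserves the law of the scrambled net and changes $T[g]$ by $O(e^{-q/2})$ in $L^1$.

Averaging over this shift replaces $g'$ by a function $g''$ with $|g''|\le Ca_Ne^{-q/2}$ and $\|g''\|_1\le Ca_N/N$. By (2.2), $\|T[g'']\|_2^2\le Ce^{-q/2}$. The Cauchy–Schwarz inequality gives Lemma 4 with $c_1=1/4$.

Hence $\liminf\mathbb E\varphi(T[B_W])\ge\mathbb E\varphi(S_\zeta)$. With (3.15), this proves (a).

*Step 4: pairs of points.* In the cases of (b), the expected number of pairs of points in the support of $j_n$ is $O(K^{-2})$. For lattices this follows from the pairwise independence of the cell labels.

For nets, we first check that an elementary box of volume at most $b^{-m-\tau}$ holds at most one point. This is clear if $\tau=0$. For Sobol' nets built from the coprime polynomials $p_j$, take $\tau=\sum_j(\deg p_j-1)$. The first $n\deg p_j$ rows of the $j$th generating matrix span the solutions of the recurrence with characteristic polynomial $p_j^n$. So leading rows numbering $m+\tau$ in total span all solutions of some recurrence of order at least $m$. They therefore have rank $m$ on the first $m$ columns, as required.

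It follows that at most $b^{2\tau}N^2b^{-|l|}$ ordered pairs of points share exactly $l_j$ leading digits in each coordinate $j$. After scrambling, such a pair is uniform on the set of all pairs with this pattern, which has volume $(1-1/b)^db^{-|l|}$. So the pair intensity is at most $CN^2$, and the claim follows.

*Step 5: proof of (b) and (c).* Distinguish whether none, one or several of the $j_n(u_i)$ are nonzero. Step 4 then gives
$$\mathbb E\Big|R_n(U_n,J_n-\mathbb EJ_n)-\sum_iR_n(U_n,j_n(u_i))\Big|\le CK^{-2}.$$
By (3.11), (3.12) and (3.15), $\mathbb E\varphi(T_N)\to\mathbb E\varphi(S)$ for the smooth convex functions of Section 3.5. Their linear span contains $C_c^\infty(\mathbb R)$, so $T_N$ converges in law to $S$. Step 2 gives convergence of moments, which proves (b).

By Theorem 1, the minimum of $\mathcal E_r(N)^r$ over $z\in\mathcal Z_N$ is at least $1-o(1)$. By (b), its average tends to one. Markov's inequality gives (c). ∎

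## 4. Examples

In both examples, $\Sigma$ has positive entries, $\Sigma^{-1}$ is tridiagonal with negative entries next to the diagonal, and $H$ is a positive diagonal matrix.

By Perron's theorem, the largest eigenvalue $\mu$ of $\Sigma H$ is simple and has a positive eigenvector $e$. Normalize $e$ so that $v=-L^{-1}e$ is a unit vector. Since $He=\lambda\Sigma_\star^{-1}e$, we have
$$Av=\lambda v,\qquad Lv=-e,\qquad v=-\lambda^{-1}L^THe.$$
If $L$ is the Cholesky factor, then $L^{-1}$ is bidiagonal with positive diagonal and negative subdiagonal. So $L$ is entrywise nonnegative, and every $v_j<0$. Assumption 1 thus holds for the Cholesky factor. It also holds for almost every other square root of $\Sigma_\star$.

### 4.1. Generalized linear mixed model

The Poisson model of [9, 18] has counts $y_j\ge0$ and
$$G(z)=\prod_j\frac{\exp\big(y_j(z_j+\beta_0)-e^{z_j+\beta_0}\big)}{y_j!},\qquad \Sigma_{ij}=s^2\kappa^{|i-j|},\quad 0<\kappa<1.$$
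Here $H=\operatorname{diag}(h_j)$ with $h_j=e^{z_{\star j}+\beta_0}$.

**Theorem 3.** *Let $d\ge2$ and let $L$ be the Cholesky factor. Then Assumptions 1–3 hold. Theorems 1 and 2 apply whenever $\mu>1$, and in particular if one count satisfies*
$$s^2y_j>\frac{1+\kappa}{1-\kappa}-\beta_0-\log s^2. \tag{4.1}$$

*Proof.* All derivatives of $G$ are bounded, so (2.3) gives Assumption 2. As $x/\|x\|\to v$, all $z_j\le-c\|x\|$. Then $\partial^\beta w=O(w)$ and $w\ge e^{-C\|x\|}$. At $-x$, all $z_j\ge c\|x\|$, so $w$ and its derivatives decay doubly exponentially. This gives Assumption 3.

Suppose that $\mu\le1$. The diagonal entries $s^2h_j$ of $H^{1/2}\Sigma H^{1/2}$ are then at most one. The mode equation $z_\star=\Sigma(y-h)$ gives
$$-\log s^2-\beta_0\ge z_{\star j}\ge s^2y_j-\frac{1+\kappa}{1-\kappa},$$
so (4.1) fails for every $j$. ∎

For example, take $s=1$, $\kappa=1/2$ and $\beta_0=0$. A single count of four or more then ensures that the CBC lattice estimator of [18] is asymptotically no better than MC with the same proposal.

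### 4.2. Rendleman–Bartter model

Take the Brownian path as the variable $z$. Then $\Sigma_{ij}=\min(i,j)$ and
$$G(z)=\prod_{k=0}^d(1+r_k)^{-1},\qquad r_k=r_0e^{-k\sigma^2/2+\sigma z_k}\quad(k\ge1).$$
Let $\pi_k=r_k/(1+r_k)$ at the mode. Then $H=\operatorname{diag}(\sigma^2\pi_k(1-\pi_k))$.

**Theorem 4.** *Let $d\ge2$, $\sigma>0$ and $0<r_0<1$, and let $L$ be the Cholesky factor. Then Assumptions 1–3 hold. Every randomly shifted low-discrepancy rule beats MC by a power of $N$ if $\mu<1$, and satisfies (3.1) if $\mu>1$.*

*Proof.* All derivatives of $\log w$ of positive order are bounded. This gives Assumption 2 and the first part of Assumption 3.

The mode equation $z_\star=-\sigma\Sigma\pi$ shows that $z_\star$ has negative entries, so every $\pi_k<1/2$. As $x/\|x\|\to v$,
$$\frac{\log w(x)}{\|x\|}\to-\sigma\sum_k\pi_ke_k,\qquad \frac{\log w(-x)}{\|x\|}\to-\sigma\sum_k(1-\pi_k)e_k.$$
Hence $w(-x)=o(w(x))$, which gives the second part. Now apply Theorem 1 and the Remark. ∎

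The experiments in [18] use $\sigma=0.01$ and $d\le16$. There $\mu\le\operatorname{tr}(\Sigma H)\le\sigma^2d(d+1)/8\le0.0034$, far below the threshold. This agrees with the nearly first-order convergence reported there.

## 5. Conclusion

For LapIS, the threshold $\lambda=1/2$ separates two behaviors. Below it, every randomly shifted low-discrepancy rule gains a power of $N$ over MC. Above it, the best such rule has asymptotically the same $L^r$ error as MC, and scrambled Sobol' points reproduce the whole MC limit law. Within these classes of rules, an improvement must come from changing the proposal or the map to the unit cube.

The results are asymptotic in $N$ for fixed $d$, so they do not exclude gains at moderate sample sizes. We have not treated $\lambda=1/2$, eigenvectors with zero coordinates, or the endpoint $r=1$ for shifted rules that violate (3.8).

## 6. Appendix

We prove Lemma 3. Let $\rho=2d\delta\ell$, and let $F^\circ$ be the sum of the $F_k$ with $\|k-\ell\omega\|_\infty\le2\rho$. By (3.6) and (3.8), $\|T[F^\circ]\|_r\le C$. Both $F^\circ$ and $g=g_W$ are supported near the origin, so we may take their Fourier transforms on $\mathbb R^d$.

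*Fourier estimates.* For a frequency $\xi$, write $t_j=\log|\xi_j|$, and suppose that $\|t-\ell\omega\|_\infty\le\rho+1$. The operator $\xi_j\partial_{\xi_j}$ corresponds to $-1-\vartheta_j$, which maps bumps to bumps. Integrate by parts once in each coordinate with $k_j<t_j$. With (3.4), this gives
$$|(\xi\partial_\xi)^\beta\hat g_k(\xi)|\le C_\beta M(k)e^{-|k|}\prod_j\min(1,e^{k_j-t_j})\le C_\beta M(t)e^{-|t|}e^{-c_0\|k-t\|_1}. \tag{6.1}$$
The same bound holds for the pieces of $F^\circ$. Summing over $k$,
$$|(\xi\partial_\xi)^\beta\hat g|+|(\xi\partial_\xi)^\beta\widehat{F^\circ}|\le C_\beta M(t)e^{-|t|}. \tag{6.2}$$

Now compare $F^\circ$ with the function $M(t)\prod_j(|\xi_j|u_j)^{-\lambda}1_{u>0}$ on $\mathbb R^d$. Cut the latter into pieces with the partition $\prod_j\chi(\log(1/u_j)-k_j)$, $k\in\mathbb Z^d$. These pieces also satisfy the final bound of (6.1).

For bounded $k-t$, (3.4) shows that corresponding pieces differ by $o(M(t)e^{-|t|})$ in $L^1$. We have the improper integral
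$$\int_0^\infty u^{-\lambda}e^{-2\pi i\xi u}du=\Gamma(1-\lambda)(2\pi i\xi)^{\lambda-1}.$$
Dominated convergence in $k$ therefore gives, uniformly,
$$|\widehat{F^\circ}(\xi)|=(1+o(1))\big(\Gamma(1-\lambda)(2\pi)^{\lambda-1}\big)^dM(t)e^{-|t|}. \tag{6.3}$$

*The main frequencies.* Let $\psi$ be smooth, supported in $[-1,1]$, and equal to one on $[-1/e,1/e]$. Define the multipliers
$$\psi_j^+=\psi(\xi_je^{-\ell\omega_j-\rho}),\qquad \psi_j^-=\psi(\xi_je^{-\ell\omega_j+\rho}),\qquad \Pi=\prod_j(\psi_j^+-\psi_j^-).$$
By (6.2) and (6.3), the smooth function $\mathfrak m=\Pi\,\hat g/\widehat{F^\circ}$ satisfies $|\xi^\beta\partial^\beta\mathfrak m|\le C_\beta$ for all $\beta$.

By the Marcinkiewicz theorem, a function with these bounds is a Fourier multiplier on $L^r(\mathbb R^d)$ for $1<r<\infty$. Its norm is controlled by $r$, $d$ and finitely many $C_\beta$. By de Leeuw's theorem, the restriction of a continuous multiplier to $\mathbb Z^d$ is a multiplier on the torus, with no larger norm [5, §§4.3, 6.2].

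As a function of $\Delta$, $T[g]$ has Fourier coefficients $a_N^{-1}\hat g(h)\sum_ie^{2\pi ih\cdot u_i^0}$ for $h\ne0$. So $\mathfrak m$ maps $T[F^\circ]$ to $T[\Pi g]$, whatever the point set. Hence
$$\|T[\Pi g]\|_r\le C\|T[F^\circ]\|_r\le C.$$

*The remaining frequencies.* The operators $\psi_j^\pm$ are uniformly bounded on $L^1$. For smooth periodic $\phi$ they satisfy
$$\|(1-\psi_j^+)\phi\|_1\le Ce^{-\ell\omega_j-\rho}\|\partial_j\phi\|_1,\qquad \|\partial_j\psi_j^-\phi\|_1\le Ce^{\ell\omega_j-\rho}\|\phi\|_1.$$
By telescoping, $1-\Pi$ is a sum of $2d$ terms, each containing a factor $1-\psi_j^+$ or $\psi_j^-$. Since $|k_j-\ell\omega_j|\le\delta\ell$ on $W$,
$$\|\partial^\beta(1-\Pi)g_k\|_1\le CM(k)e^{\delta\ell-\rho}\qquad(\beta\in\{0,1\}^d).$$
Also $M(k)\le a_Ne^{d\delta\ell}$ on $W$, by (3.4) and (3.7). So (2.1), (3.7) and $d\ge2$ give
$$\|T[(1-\Pi)g]\|_\infty\le C\ell^d\,ND_N^*\,e^{(d+1)\delta\ell-\rho}\to0.$$
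This proves the first claim.

For the second, apply the first to $\sum_n\epsilon_ng_{E_n}$ with independent random signs $\epsilon_n$. The inequalities of Minkowski and Khintchine give
$$\Big(\sum_n\|T[g_{E_n}]\|_1^2\Big)^{1/2}\le\mathbb E\Big(\sum_nT[g_{E_n}]^2\Big)^{1/2}\le C\,\mathbb E\Big|\sum_n\epsilon_nT[g_{E_n}]\Big|\le C.\qquad∎$$
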